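# Tangles in Gaussian Mixtures from First Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangles describe the clusters of a data set through the small cuts of a similarity graph. Fluck, Kiefer, and Standke found conditions under which a sample of $n$ points from a Gaussian mixture contains incomparable tangles, one for each marginal, with probability $1-O(1/n)$. Under stronger conditions, and by a second argument, they obtained exponential convergence.

We give a short, self-contained proof of their theorem. It computes only first moments and applies one elementary tail estimate three times. The same proof shows that the weaker conditions already give exponential convergence, with an explicit bound for every $n$.

## 1 Introduction

A cluster in a data set rarely has a sharp boundary. Still, whenever the data are cut along a bottleneck, it is usually clear on which side most of the cluster lies. Tangles, which Robertson and Seymour [14] introduced for graphs, turn this observation into a definition: a tangle chooses one side of every small cut in a consistent way. Two tangles that disagree on some cut are called *incomparable*, and they represent different clusters.

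This view has been applied to images [4], related to hierarchical clustering [6], and developed into clustering algorithms [11]. Fluck, Kiefer, and Standke [7] made it quantitative for arbitrary mixtures of spherical Gaussians. They join data points at distance at most $\delta$, so that the points near the mean of a marginal form a clique, which induces a tangle. Their main theorem [7, Theorem 16] gives two conditions under which this tangle chooses a prescribed side of a given cut with probability $1-O(1/n)$. The existence of incomparable tangles follows [7, Corollary 20].

Their proof estimates the means and variances of vertex counts, squared vertex counts, and cut weights, which involves two fourfold sums of covariances. It then combines four applications of Chebyshev's inequality. Exponential convergence requires a separate argument and more restrictive hypotheses [7, Theorem 19]. We are not aware of another proof of these results.

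**Our contribution.** We prove the main theorem of [7] under its original hypotheses, with $O(1/n)$ improved to $e^{-\Omega(n)}$. Two observations shorten the argument.

First, the two hypotheses together say that a single number $q$ is smaller than the mass $p$ of the ball around the mean. We compare all random quantities with one threshold between $q$ and $p$. The squared size of the clique then needs no analysis.

Second, a summand of the cut weight is independent of what remains of the cut once its two endpoints are deleted. Inserting this fact into the proof of Markov's inequality gives a recursion for the tail probabilities, and hence exponential decay. No variance or moment generating function appears, and the proof uses no outside result.

The recursion is due to Arratia and Baxendale [2, Lemma 2.1], who formulate it for bounded size-bias couplings, following Ghosh and Goldstein [8]. Deleting dependent summands is also a familiar device for upper tails; see [10]. Exponential concentration of cuts in neighborhood graphs is known for i.i.d. samples [1, 12] through Hoeffding's inequalities for $U$-statistics [9], and the bounded differences inequality [13] would provide it in our setting. The recursion makes these tools unnecessary. We claim no new concentration inequality; what we add is the short route to the theorem and the exponential rate under its weaker hypotheses.

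**Outline.** Section 2 treats clique tangles and the tail estimate, and Section 3 describes the random graphs. Section 4 proves the main theorem and discusses its consequences. Section 5 transfers the proof to the fully connected graph, and Section 6 concludes. The complete proof of the main theorem consists of Lemmas 2, 4, and 5 and the proof of Theorem 6.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The complement of a set $S$ is $S^{\mathsf c}$, and $B_r[x]$ is the closed Euclidean ball of radius $r$ around $x$. Our definitions of tangles and of the data model are those of [7].

### 2.1 Graphs and tangles

Let $G$ be a finite graph on a vertex set $V$ with positive edge weights. For $S\subseteq V$, let $\kappa(S)$ be the total weight of the edges between $S$ and $S^{\mathsf c}$.

**Definition 1.** A family $\mathcal T$ of subsets of $V$ is a *tangle of order $K$* if it has the following properties.

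- **(T.0)** Every $S\in\mathcal T$ satisfies $\kappa(S)<K$.
- **(T.1)** If $\kappa(S)<K$, then $\mathcal T$ contains $S$ or $S^{\mathsf c}$.
- **(T.2)** Any three members of $\mathcal T$, not necessarily distinct, have a common vertex.
- **(T.3)** No member of $\mathcal T$ is a singleton.

For $W\subseteq V$, let $w_W$ be the least weight of an edge inside $W$, or $1$ if there is no such edge. Put
$$
\mathcal T_G(W)=\Big\{S\subseteq V \;:\; \kappa(S)<\tfrac29\, w_W|W|^2 \text{ and } |W\setminus S|<\tfrac12|W|\Big\}.
$$
The next statement is [7, Lemma 4]. We prove it by a condensed form of the same count.

**Lemma 2.** *If $W$ is a clique and $|W|\ge2$, then $\mathcal T_G(W)$ is a tangle of order $\frac29 w_W|W|^2$.*

*Proof.* Property (T.0) holds by definition. Suppose $\kappa(S)<\frac29w_W|W|^2$ and let $x=|W\setminus S|/|W|$. The cut contains $x(1-x)|W|^2$ edges of the clique. Hence $x(1-x)<\frac29$, that is, $x<\frac13$ or $x>\frac23$. This gives (T.1) and shows that each member of $\mathcal T_G(W)$ misses less than a third of $W$. So any three members meet, and each member has more than $\frac23|W|>1$ elements. ∎

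### 2.2 Probability theory

We consider sums that can be made independent of any one summand at a bounded cost.

**Definition 3.** Let $c>0$. A finite sum $Y=\sum_e Y_e$ of non-negative random variables is *$c$-local* if, for each $e$, there is a random variable $Z_e$ that is independent of $Y_e$ and satisfies $Z_e\le Y\le Z_e+c$.

The following proof is the argument of [2, Section 2], written without couplings.

**Lemma 4.** *Let $0\le a<b$. If $Y$ is $c$-local and $\mathbb E(Y)\le a^2$, then*
$$
\Pr(Y\ge b^2)\le e^{-(b-a)^2/c}.
$$

*Proof.* For every $y>0$,
$$
y\Pr(Y\ge y)\le\sum_e\mathbb E\big(Y_e\mathbf 1_{Y\ge y}\big)\le\sum_e\mathbb E(Y_e)\Pr(Z_e\ge y-c)\le a^2\Pr(Y\ge y-c).
$$
The second step uses $Y\le Z_e+c$ and independence, and the third uses $Z_e\le Y$. Thus $\Pr(Y\ge y)\le\frac ab\Pr(Y\ge y-c)$ whenever $y>ab$. Starting at $y=b^2$, we can apply this at least $b(b-a)/c$ times. Each application contributes a factor $\frac ab\le e^{-(b-a)/b}$. ∎

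## 3 The data model

Fix spherical Gaussian measures $\nu_1,\dots,\nu_m$ on $\mathbb R^d$, the *marginals*, with means $\mu_1,\dots,\mu_m$ and arbitrary positive standard deviations. Fix also positive rationals $r_1,\dots,r_m$ with sum $1$. A number $n\geq 1$ and a labeling $\ell\colon[n]\to[m]$ are *compatible* if each label $k$ is used exactly $r_kn$ times. The data are independent points $X_1,\dots,X_n$ with $X_i\sim\nu_{\ell(i)}$. With $\bar\nu=\sum_k r_k\nu_k$, we have
$$
\sum_{i=1}^n\nu_{\ell(i)}=n\bar\nu. \tag{1}
$$

A symmetric Borel function $w\colon\mathbb R^d\times\mathbb R^d\to[0,1]$ defines a graph $G$ on $[n]$. Distinct vertices $i,j$ are joined by an edge of weight $w(X_i,X_j)$ if this number is positive. The *$\delta$-neighborhood graph* and the *fully connected graph* arise from
$$
w_\delta(x,y)=\mathbf 1_{\|x-y\|\le\delta}
\qquad\text{and}\qquad
\hat w_\sigma(x,y)=e^{-\|x-y\|^2/(2\sigma^2)},
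$$
respectively. For a Borel set $A\subseteq\mathbb R^d$, put
$$
V_A=\{i\in[n]:X_i\in A\},
\qquad
I_w(A)=\int_A\int_{A^{\mathsf c}}w(x,y)\,d\bar\nu(y)\,d\bar\nu(x).
$$

**Lemma 5.** *Let $A\subseteq\mathbb R^d$ be a Borel set.*

1. *The count $|V_A|$ is $1$-local and has mean $n\bar\nu(A)$.*
2. *The cut weight $\kappa(V_A)$ is $2n$-local and has mean at most $n^2I_w(A)$.*

*Proof.* Write $|V_A|=\sum_i\mathbf 1_A(X_i)$, and let $Z_i$ be this sum without its $i$-th term. Part 1 follows from independence and (1).

For Part 2, write $\kappa(V_A)=\sum_{i\ne j}h(X_i,X_j)$, where $h(x,y)=\mathbf 1_A(x)\mathbf 1_{A^{\mathsf c}}(y)w(x,y)$. Let $Z_{ij}$ be the weight of the cut after the vertices $i$ and $j$ are deleted. It is independent of $(X_i,X_j)$, and the deletion removes fewer than $2n$ edges, each of weight at most $1$. Finally, adding the non-negative terms with $i=j$ and using (1) gives
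$$
\mathbb E\big(\kappa(V_A)\big)\le\sum_{i,j\in[n]}\int h\;d(\nu_{\ell(i)}\otimes\nu_{\ell(j)})=n^2I_w(A).\qquad ∎
$$

## 4 Results for the neighborhood graph

In the $\delta$-neighborhood graph, the data points in a ball of radius $\delta/2$ form a clique with unit weights. We show that its tangle very likely chooses the prescribed side of a cut.

### 4.1 Probability bounds

The hypotheses below are exactly those of [7, Theorem 16].

**Theorem 6.** *Let $G$ be the $\delta$-neighborhood graph for some $\delta>0$. Let $k\in[m]$ and $B=B_{\delta/2}[\mu_k]$, and let $S\subseteq\mathbb R^d$ be a Borel set with*
$$
\bar\nu(B\cap S)>\tfrac12\bar\nu(B)
\qquad\text{and}\qquad
\tfrac29\bar\nu(B)^2>I_{w_\delta}(S). \tag{2}
$$
*Put $p=\bar\nu(B)$ and $q=\max\big\{2\bar\nu(B\setminus S),\sqrt{9I_{w_\delta}(S)/2}\big\}$, so that (2) says $q<p$. Then, for all compatible $n$ and $\ell$,*
$$
\Pr\big(\mathcal T_G(V_B)\text{ is a tangle containing }V_S\big)\ge1-3e^{-(p-q)^2n/36}.
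$$
*In particular, this probability is $1-e^{-\Omega(n)}$, and hence $1-O(1/n)$.*

*Proof.* Let $\varepsilon=(p-q)/2$ and $t=q+\varepsilon=p-\varepsilon$. The claimed bound is $1-3e^{-\varepsilon^2n/9}$. Since $\varepsilon\le t\le1$, it is negative if $tn<1$. So assume $tn\ge1$.

By Lemma 5 and the definition of $q$, Lemma 4 applies to each row of the following table.
$$
\begin{array}{c|c|c|c|c}
Y & a^2 & b^2 & c & (b-a)^2/c\\ \hline
|V_{B^{\mathsf c}}| & (1-p)n & (1-t)n & 1 & \ge\varepsilon^2n/4\\[2pt]
|V_{B\setminus S}| & qn/2 & tn/2 & 1 & \ge\varepsilon^2n/8\\[2pt]
\kappa(V_S) & \frac29(qn)^2 & \frac29(tn)^2 & 2n & =\varepsilon^2n/9
\end{array}
$$
In the first two rows, the last entry uses $\sqrt y-\sqrt x\ge(y-x)/2$ for $0\le x\le y\le1$. Hence, with probability at least $1-3e^{-\varepsilon^2n/9}$, we have $Y<b^2$ in all three rows. In that case,
$$
|V_B|>tn\ge1,\qquad
|V_B\setminus V_S|<\tfrac12tn<\tfrac12|V_B|,\qquad
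\kappa(V_S)<\tfrac29(tn)^2<\tfrac29|V_B|^2. \tag{3}
$$
The set $V_B$ is a clique with unit weights. By the first part of (3) and Lemma 2, $\mathcal T_G(V_B)$ is a tangle. The other two parts say that it contains $V_S$. ∎

The proof remains valid if $q$ is replaced by any larger number below $p$, and (3) shows that the order of the tangle exceeds $\frac29q^2n^2$. So the order estimate stated after [7, Remark 17] also holds with exponentially small failure probability.

We now obtain incomparable tangles.

**Corollary 7.** *Let $m\ge2$ and $B_k=B_{\delta/2}[\mu_k]$. Suppose that for all distinct $k,k'\in[m]$ there are Borel sets $S_{k,k'}=S_{k',k}^{\mathsf c}$ such that $B_k$ and $S_{k,k'}$ satisfy (2). Let $\eta>0$ be the least of the corresponding differences $p-q$. Then, for all compatible $n$ and $\ell$, the families $\mathcal T_G(V_{B_1}),\dots,\mathcal T_G(V_{B_m})$ are pairwise incomparable tangles with probability at least*
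$$
1-3m(m-1)e^{-\eta^2n/36}.
$$

*Proof.* By a union bound, with this probability the conclusion of Theorem 6 holds for all $m(m-1)$ ordered pairs. The $k$-th tangle then contains $V_{S_{k,k'}}$, and the $k'$-th contains its complement. ∎

This completes the proof of the main result. Under their stronger hypotheses, Theorems 19 and 24 of [7] also provide numerical bounds, which can be better than ours. For completeness, we recover both in one statement and check that those hypotheses are indeed stronger. The argument for this supplement is the one from [7], merged for the two graph models.

It uses two classical inequalities. Let $U_1,\dots,U_n$ be independent with values in an interval of length $L$. Put $R=\sum_i(U_i-\mathbb EU_i)$, $s^2=\operatorname{Var}(R)$, and $\rho=\sum_i\mathbb E|U_i-\mathbb EU_i|^3$. If $s>0$, then for every $x>0$,
$$
\Pr(R<x)\ge1-e^{-2x^2/(nL^2)}
\qquad\text{and}\qquad
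\Pr(R<x)\ge\Phi(x/s)-C\rho/s^3. \tag{4}
$$
The first is Hoeffding's inequality [9]. The second is the Berry–Esseen inequality [3, 5], where $\Phi$ is the standard normal distribution function and $C$ is an absolute constant.

**Proposition 8.** *Let $G$ be defined by any $w$ as in Section 3. Let $B$ be a ball with $w\ge\omega>0$ on $B\times B$, and let $S\supseteq B$ be a Borel set. Let $g\colon\mathbb R^d\to[0,1]$ be Lebesgue measurable with $w(x,y)\le g(x)g(y)$ for all $x\in S$ and $y\notin S$. Put*
$$
\theta=\tfrac13\sqrt{2\omega},\qquad
\gamma=\theta\bar\nu(B)-\tfrac12\int g\,d\bar\nu,\qquad
U_i=\tfrac12g(X_i)-\theta\mathbf 1_B(X_i),\qquad p_i=\nu_{\ell(i)}(B).
$$
*If $\gamma>0$, then $I_w(S)<\frac29\omega\bar\nu(B)^2$, and $\mathcal T_G(V_B)$ is a tangle containing $V_S$ with probability at least*
$$
\max\Big\{1-e^{-2n\gamma^2/(\theta+1/2)^2},\ \Phi\Big(\frac{n\gamma}s\Big)-\frac{C\rho}{s^3}\Big\}
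-\Big(1+\sum_i\frac{p_i}{1-p_i}\Big)\prod_i(1-p_i).
$$

*Proof.* The inequality of arithmetic and geometric means gives
$$
I_w(S)\le\int_Sg\,d\bar\nu\int_{S^{\mathsf c}}g\,d\bar\nu\le\Big(\tfrac12\int g\,d\bar\nu\Big)^2<\theta^2\bar\nu(B)^2.
$$
With sums in place of integrals, it gives $\kappa(V_S)\le\big(\frac12\sum_ig(X_i)\big)^2$. So $\sum_iU_i<0$ implies $\kappa(V_S)<\theta^2|V_B|^2$. If also $|V_B|\ge2$, the desired event follows from Lemma 2 and $V_B\subseteq V_S$.

The subtracted term equals $\Pr(|V_B|\le1)$. The maximum is a lower bound on $\Pr(\sum_iU_i<0)$, by (4) with $x=n\gamma$ and $L=\theta+\frac12$. Here $s>0$, because some $U_i$ has negative mean but is non-negative on the event $X_i\notin B$, which has positive probability. ∎

For $w=w_\delta$ and $B=B_{\delta/2}[\mu_k]$, take $\omega=1$ and $g=\mathbf 1_A$, where
$$
A=\bigcup_{x\in S}B_\delta[x]\;\cap\;\bigcup_{y\notin S}B_\delta[y].
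$$
This set is analytic and hence Lebesgue measurable. The condition $\gamma>0$ becomes $2\sqrt2\,\bar\nu(B)>3\bar\nu(A)$, and we obtain [7, Theorem 19]. We also see that the hypotheses of that theorem imply (2). Thus Corollary 7 contains both parts of [7, Corollary 20].

### 4.2 Computational results

We illustrate the gain for two equally weighted Gaussians on the line, with means $0$ and $\lambda>0$ and standard deviation $1$. In [7], the failure probability is shown to be $O(1/n)$ for $\lambda>2.948$ and exponentially small for $\lambda>3.397$.

Take $S=(-\infty,\lambda/2]$ and $B=[-\delta/2,\delta/2]$ with $\delta<\lambda$, so that $B\subseteq S$. Let $\bar f$ be the density of $\bar\nu$. As in [7, Lemma 21], we let $\delta\to0$. The pairs contributing to $I_{w_\delta}(S)$ form a triangle of area $\delta^2/2$ that shrinks to $(\lambda/2,\lambda/2)$. Therefore
$$
\bar\nu(B)/\delta\to\bar f(0)
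\qquad\text{and}\qquad
I_{w_\delta}(S)/\delta^2\to\tfrac12\bar f(\lambda/2)^2.
$$
So (2) holds for small $\delta$ if $\frac23\bar f(0)>\bar f(\lambda/2)$. By symmetry, it then also holds for the second mean and $S^{\mathsf c}$.

With $z=e^{-\lambda^2/8}$, this condition reads $1+z^4>3z$. It is satisfied for $0<z\le0.3376$, and hence for $\lambda\ge2.948$. By Corollary 7, the convergence is exponential throughout this range.

## 5 Results for the fully connected graph

In the fully connected graph, the edges inside a ball no longer have unit weight. This affects only one row of the table. The following theorem strengthens [7, Theorem 22] to an exponential bound.

**Theorem 9.** *Let $\sigma,\Delta>0$, and let $G$ be defined by $\hat w_\sigma$. Let $k\in[m]$, $B=B_{\Delta/2}[\mu_k]$, and $\omega=e^{-\Delta^2/(2\sigma^2)}$. Suppose that the Borel set $S$ satisfies*
$$
\bar\nu(B\cap S)>\tfrac12\bar\nu(B)
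\qquad\text{and}\qquad
\tfrac29\omega\bar\nu(B)^2>I_{\hat w_\sigma}(S).
$$
*Put $p=\bar\nu(B)$ and $q=\max\big\{2\bar\nu(B\setminus S),\sqrt{9I_{\hat w_\sigma}(S)/(2\omega)}\big\}<p$. Then, for all compatible $n$ and $\ell$,*
$$
\Pr\big(\mathcal T_G(V_B)\text{ is a tangle containing }V_S\big)\ge1-3e^{-\omega(p-q)^2n/36}.
$$

*Proof.* In the proof of Theorem 6, multiply $a^2$ and $b^2$ in the third row by $\omega$. Since $\omega\le1$, all three exponents are now at least $\omega\varepsilon^2n/9$, and the case $tn<1$ is still trivial. The first two parts of (3) are unchanged, and the third becomes $\kappa(V_S)<\frac29\omega|V_B|^2$. As $V_B$ is a clique with $w_{V_B}\ge\omega$, the conclusion follows from Lemma 2 as before. ∎

The numerical bound of [7, Theorem 24] concerns one-dimensional marginals of standard deviation $\sigma$ and a half-line $S\supseteq B$ with endpoint $x_0$. It is Proposition 8 with $g(x)=e^{-(x-x_0)^2/(2\sigma^2)}$. Indeed, $(x-y)^2\ge(x-x_0)^2+(y-x_0)^2$ whenever $x_0$ lies between $x$ and $y$, and $\int g\,d\nu_k=2^{-1/2}e^{-(\mu_k-x_0)^2/(4\sigma^2)}$.

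## 6 Conclusion

The existence theorem of Fluck, Kiefer, and Standke follows from three first moments, one threshold, and one tail recursion. In both graph models, the conditions that gave polynomial convergence in [7] already give exponential convergence.

The proofs of Theorems 6 and 9 use nothing about the data beyond independence and (1), so they apply unchanged to mixtures of arbitrary distributions. We have not optimized the constant $36$. It would be interesting to determine the true exponential rate, and to learn whether tangles that do not come from cliques can distinguish marginals with closer means.
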